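# Flat Peaks Can Make Dose Finding Faster Than 1/n: Minimax Regret for Smooth Regressions With Two-Sided Growth

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Luedtke and van der Laan (2016; henceforth LvdL), discussing Chen, Zeng, and Kosorok (2016), study the dose rule that maximizes an estimate of the outcome regression. Given enough smoothness, they bound its regret by nearly $n^{-1/2}$ in general, and by nearly $n^{-1}$ when the curvature around an interior optimum is bounded away from zero. If the curvature is below $t$ with probability $O(t^\beta)$, their bound is nearly $n^{-(4\beta+3)/(4\beta+6)}$. In these results flatter peaks mean slower rates, and no rate is faster than $n^{-1}$.

We determine how far these rates can be improved when the curvature vanishes at the optimum. Suppose that the loss from missing the optimal dose by $u$ lies between constant multiples of $|u|^p$ and $|u|^q$, where $q$ is even and $p\ge q$. For regressions with $s>p$ bounded derivatives and interior optima, and under a strong density condition on the design, we find the minimax regret up to constants. For even $p$ it has the form $n^{-\kappa}$, where

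$$\kappa\longrightarrow\frac{p}{2\min\{2(p-q)+1,\;p-1\}}\qquad\text{as }s\to\infty .$$

In particular, the rate is nearly $n^{-q/2}$ when $p=q$, so flatter peaks can mean faster rates. Our findings are as follows.

- **Section 2:** At a peak of order $q\ge4$, maximizing an accurate linear smoother gives a rate no faster than $n^{-q/(2q-2)}$.
- **Section 3:** When $p<2q$, the loss at a dose near the optimum is controlled by higher derivatives at that dose. This suggests choosing the flattest point near the estimated maximum.
- **Section 4:** The resulting rule is minimax optimal for every real $p\in[q,s)$. Not knowing $q$ costs at most a logarithmic factor. For $p=q\ge4$, we also find the minimax rate when flatness holds only approximately.

The closest statistical work concerns modes. Müller (1985) and Vieu (1996) locate extrema through derivative estimates, and our exponent for $p=q=2$ is the familiar one for a nondegenerate peak. Mokkadem and Pelletier (2003) obtain the slower rate of the kernel maximizer at a degenerate mode. Arias-Castro, Qiao, and Zheng (2022) assume two-sided growth without smoothness, and there flatter modes are harder to locate. In policy learning, Wang, Blanchet, and Glynn (2026) derive optimal rates from growth and margin conditions together with regularity of the estimation error. To our knowledge, none of these works uses an upper bound on growth to gain from higher derivatives.

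The underlying idea, that a multiple root is stable under perturbations preserving its multiplicity, comes from numerical analysis (Kahan 1972). The exponent for $p>q$ has a counterpart in finite mixture estimation (Heinrich and Kahn 2018). Rates faster than $n^{-1}$ are known for binary decisions under a margin condition (Audibert and Tsybakov 2007).

We observe $n$ independent copies of $(X,A,Y)\sim P_0$, with $X\in[0,1]^d$ and $A,Y\in[0,1]$. Let $m_0(a,x)\equiv \mathbb E[Y\mid A=a,X=x]$, and write $m_0^{(i)}$ for its $i$th derivative in the dose. The loss of a dose and the regret of a rule are

$$\ell(a,x)\equiv\max_{a'}m_0(a',x)-m_0(a,x),\qquad \mathcal R(f)\equiv\int \ell(f(x),x)\,dP_0(x).$$

Fix an even integer $q\ge2$, a real $p\ge q$, an integer $s>p$, and constants $L\ge1$ and $c_0,\tau>0$. The model $\mathcal P(p,q)$ consists of the distributions satisfying three conditions.

**(S)** All partial derivatives of $m_0$ of order at most $s$ are continuous and bounded by $L$ on $[0,1]^{d+1}$.

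**(D)** $(A,X)$ has a density that lies in $[c_0,1/c_0]$ on $[0,1]\times\mathcal X_0$ and vanishes elsewhere. The set $\mathcal X_0$ is compact, and $\{x'\in\mathcal X_0:\|x'-x\|_\infty\le t\}$ has volume at least $c_0t^d$ for all $x\in\mathcal X_0$ and $0<t\le1$.

**(P)** Each $x\in\mathcal X_0$ has an optimal dose $f_{\rm opt}(x)\in[1/4,3/4]$ with

$$\tau|a-f_{\rm opt}(x)|^p\le \ell(a,x)\le L|a-f_{\rm opt}(x)|^q\qquad\text{for all }a\in[0,1].$$

Condition (D) is a version of the strong density assumption of Audibert and Tsybakov (2007). Under (S), the upper bound in (P) is equivalent to the vanishing of $m_0^{(1)},\dots,m_0^{(q-1)}$ at the optimum, so it is automatic for $q=2$.

## 2. A Slow Rate for Plug-in Rules at Flat Peaks

We begin with a benchmark, which is a version of the known behavior of kernel estimators at degenerate modes. Let $q\ge4$, let (D) hold, and let $Y$ be Bernoulli with mean

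$$m_0(a,x)=1/2-(a-1/2)^q/q!. \tag{1}$$

This distribution belongs to $\mathcal P(q,q)$ if $\tau\le1/q!$. Consider an estimate $m_n(a,x)=\sum_k w_k(a,x)Y_k$ whose weights depend only on the observed doses and covariates and are twice differentiable in $a$.

**Proposition 1 [Accurate linear smoothers].** *Suppose that under (1), for $P_0$-almost every $x$,*

$$\sum_k w_k^{(1)}(1/2,x)A_k\to1\ \text{in probability},\qquad \sup_{|a-1/2|\le1/4}\big|m_n^{(2)}(a,x)-m_0^{(2)}(a,x)\big|=O_P\big(n^{-\frac{q-2}{2q-2}}\big).$$

*Then any rule $\hat f(x)\in\operatorname{argmax}_a m_n(a,x)$ satisfies $\liminf_n n^{q/(2q-2)}\,\mathbb E\mathcal R(\hat f)>0$.*

The first condition says that the smoother recovers the slope of a straight line. The second holds if the second derivative is estimated at nearly the rate $n^{-1/2}$.

## 3. Flattest-Point Dose Rules

### Construction of the rules.

Let $h$ be the reciprocal of an integer, and partition $[0,1]$ into intervals of length $h$. For each interval $I$ and each $x$, fit a polynomial of degree $s-1$ in the dose and covariates by least squares, using the observations with $A_k\in I$ and $\|X_k-x\|_\infty\le h$. Use the zero polynomial if the fit is not unique. For $a\in I$, let $D_i(a,x)$ be the $i$th dose derivative of the fit at $(a,x)$.

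Let $M(a,x)\equiv\int_0^aD_1(t,x)\,dt$, and let $\check f(x)$ be the smallest maximizer of $M(\cdot,x)$. This is a plug-in rule. With $0/0\equiv0$, define the score

$$S_q(a,x)\equiv\max\left\{\frac{M(\check f(x),x)-M(a,x)}{h^{s-1}|a-\check f(x)|},\ \max_{1\le i<q}\frac{|D_i(a,x)|}{h^{s-i}}\right\}.$$

The flattest-point rule $\hat f_q(x)$ is a measurably chosen dose in $J(x)\equiv\{a\in[0,1]:|a-\check f(x)|<h\}$ whose score is within $1$ of the infimum over $J(x)$. It does not use $p$ or $\tau$.

### Bounding the loss by higher derivatives.

Two indices govern our results:

$$(\rho,j)\equiv\begin{cases}\big(2\lfloor p/2\rfloor,\ \ 2q-2\lfloor p/2\rfloor-1\big)&\text{if }p<2q,\\ (p,\ 1)&\text{if }p\ge2q.\end{cases}$$

Here $\rho$ is the effective order of the peak, and $j$ is the order of the derivative whose estimation error determines the rate. In both cases $j$ is odd and $1\le j<q\le\rho\le p$.

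**Theorem 1 [Loss at a nearly flat point].** *Suppose that (S) and (P) hold with $p<2q$. There are $\delta_0,C>0$, depending only on $s,p,q,L,\tau$, such that, for $x\in\mathcal X_0$ and $|b-f_{\rm opt}(x)|\le\delta_0$,*

$$|b-f_{\rm opt}(x)|^\rho+\ell(b,x)\le C\max_{j\le i<q}\big|m_0^{(i)}(b,x)\big|^{\rho/(\rho-i)}.$$

For $p=q=2$, this bounds the loss by the squared slope, as in Lemma 1 of LvdL. For $j>1$ the slope does not appear, and the derivatives that do appear are raised to powers larger than $\rho/(\rho-1)$.

## 4. Minimax Rates at Flat Peaks

### Intuition from polynomial curves.

The following two examples are informal and have no covariates. First take the curve $-(a-\theta)^4$ and fit a quartic by least squares. An error of order $n^{-1/2}$ in the linear coefficient moves the maximizer by $n^{-1/6}$, giving regret $n^{-2/3}$. The third derivative, however, has a simple zero at $\theta$. That zero can be estimated at rate $n^{-1/2}$, giving regret $n^{-2}$.

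Now let $q=4$ and $p=6$. The two concave curves

$$u\mapsto-\int_{\pm\Delta}^u(u-t)(t^2-\Delta^2)^2\,dt$$

have quartic peaks at $\pm\Delta$, yet they differ only by a linear function of slope $16\Delta^5/15$. Their higher derivatives coincide, so flatness does not help to distinguish them. In general, the hardest pairs of curves differ by a polynomial of degree $j$.

### The nonparametric model.

Define

$$\kappa(p,q)\equiv\frac{\rho\,(s-j)}{(\rho-j)(2s+d+1)},\qquad h_\lambda\equiv\Big\lfloor (n/\lambda)^{1/(2s+d+1)}\Big\rfloor^{-1}.$$

The theorems below hold for all sufficiently large $n$, with constants depending only on the parameters of the model. Their lower bounds require $c_0\le6^{-d}$ and $\tau\le\tau_0$, for a positive $\tau_0$ depending on $s,d,p,q$. Infima are over all estimated dose rules.

**Theorem 2 [Minimax regret].** *For even $q\ge2$ and $q\le p<s$,*

$$\inf_{\hat f}\sup_{\mathcal P(p,q)}\mathbb E\mathcal R(\hat f)\asymp n^{-\kappa(p,q)},\qquad \inf_{\hat f}\sup_{\mathcal P(p,q)}\mathbb E\!\int|\hat f-f_{\rm opt}|\,dP_0\asymp n^{-\kappa(p,q)/\rho}.$$

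*The rule $\hat f_q$ with $h=h_1$ attains both rates. If $p<2q$, the lower bounds persist when $m_0(\cdot,x)$ is required to be concave for $x\in\mathcal X_0$. If $p<q+2$, they persist when $(A,X)$ is required to be uniform on $[0,1]^{d+1}$.*

For example, quartic peaks give $\kappa(4,4)=4(s-3)/(2s+d+1)$, which exceeds one as soon as $s>(d+13)/2$. The limits of $\kappa(p,q)$ as $s\to\infty$ begin as follows.

| | $p=2$ | $p=4$ | $p=6$ | $p=8$ | $p=10$ | $p=12$ |
|---|---|---|---|---|---|---|
| $q=2$ | 1 | 2/3 | 3/5 | 4/7 | 5/9 | 6/11 |
| $q=4$ | | 2 | 3/5 | 4/7 | 5/9 | 6/11 |
| $q=6$ | | | 3 | 4/5 | 5/9 | 6/11 |
| $q=8$ | | | | 4 | 1 | 2/3 |
| $q=10$ | | | | | 5 | 6/5 |

The limit exceeds one exactly when $3\rho<4q-2$. For even $p\ge q\ge4$, flatness improves on the rate for $q=2$ exactly when $p<2q-2$. As a function of real $p$, the exponent is a step function on $[q,2q)$ and is continuous thereafter.

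To dispense with knowledge of $q$, take $h=h_{\log n}$ and a threshold $W$. Let $\hat q(x)$ be the largest even $q'\in[2,s)$ with $S_{q'}(\hat f_{q'}(x),x)\le W$, and set $\tilde f(x)\equiv\hat f_{\hat q(x)}(x)$. If there is no such $q'$, set $\tilde f(x)\equiv\check f(x)$.

**Theorem 3 [Unknown order of flatness].** *There is a $W$, depending only on $s,d,L,c_0$, such that, for every even $q\ge2$ and every $p\in[q,s)$,*

$$\sup_{\mathcal P(p,q)}\mathbb E\mathcal R(\tilde f)\le C(\log n/n)^{\kappa(p,q)}.$$

The case $q=2$ is included, so searching for flatness that is absent costs at most a logarithmic factor.

Finally, for $\zeta\ge0$, let $\mathcal P_\zeta(q)$ be the model obtained from $\mathcal P(q,q)$ by relaxing the upper bound in (P) to $L|a-f_{\rm opt}(x)|^q+\zeta$.

**Theorem 4 [Approximate flatness].** *For even $q$ with $4\le q<s$, and uniformly in $\zeta\ge0$,*

$$\inf_{\hat f}\sup_{\mathcal P_\zeta(q)}\mathbb E\mathcal R(\hat f)\asymp n^{-\kappa(q,q)}+\min\big\{\zeta,\ n^{-\kappa(q,2)}\big\}.$$

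Here the estimator may depend on $\zeta$. The gain from flatness is lost gradually, and it disappears when $\zeta$ reaches the rate $n^{-\kappa(q,2)}$ attained by the plug-in rule $\check f$.

## 5. Discussion

Small curvature makes the maximizer of an estimated regression unstable, and the bounds of LvdL reflect this. Vanishing derivatives also supply extra equations for the optimal dose. Theorem 2 gives the value of those equations. They improve the rate greatly when $p$ is close to $q$, and not at all when $p\ge2q$.

Flatness is a strong structural assumption, and Theorem 4 shows how closely it must hold when $p=q$. Our rules also take $s$ as known and rely on (D) to estimate the curve at every covariate value.

For $p\ge q+2$, our lower bound uses a covariate distribution supported on many small cubes, in the manner of Audibert and Tsybakov (2007). For a fixed uniform design, the same two curves give the lower bound with $d$ replaced by zero. The limiting exponents in the table are therefore unchanged. We have not determined the exact exponent at finite $s$ for that design.

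## 6. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change between appearances.

**Proof of Proposition 1.** Fix $x$ and put $t_n\equiv n^{-1/(2q-2)}$. Given the doses and covariates, $V\equiv m_n^{(1)}(1/2,x)$ is a weighted sum of independent Bernoulli variables with means in $[1/4,1/2]$. Its conditional fourth moment is therefore at most a constant times its squared conditional second moment. By Cauchy–Schwarz, its conditional variance is at least

$$\frac3{16}\sum_k w_k^{(1)}(1/2,x)^2\ge\frac{3}{16n}\Big(\sum_kw_k^{(1)}(1/2,x)A_k\Big)^2 .$$

The Paley–Zygmund inequality gives $|V|\ge c_1n^{-1/2}=c_1t_n^{q-1}$ with probability at least $2c_2>0$.

By the second assumption, there is a $K=K(x)$ such that $|m_n^{(2)}(a,x)|\le Kt_n^{q-2}$ for all $|a-1/2|\le t_n$, with probability at least $1-c_2$. On both events, $m_n(\cdot,x)$ has no critical point within $\min\{1,c_1/(2K)\}t_n$ of $1/2$. Hence $\liminf_n t_n^{-q}\,\mathbb E\ell(\hat f(x),x)>0$. Fatou's lemma completes the proof. $\square$

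**Proof of Theorem 1.** Write $f=f_{\rm opt}(x)$ and $G(u)=\ell(f+u,x)$. The Taylor polynomial of $G$ of degree $\rho$ has the form $\sum_{i=q}^\rho\alpha_iu^i$.

We first bound its coefficients from below. Let $s'\equiv\min(s,\rho+2)$, so that $s'>p$. Since $\rho+1$ is odd, averaging the Taylor expansions of $G(u)$ and $G(-u)$ gives

$$\tau u^p\le\sum_{i=q}^\rho|\alpha_i|+Lu^{s'}\qquad(0<u\le1/4).$$

Taking $u$ to be a small constant shows that $\sum_i|\alpha_i|\ge c$.

Let $\delta\equiv b-f$, which we may assume is nonzero. Put $T(v)\equiv\sum_{i=q}^\rho\alpha_i\delta^iv^i$, and let $\|T\|$ be the sum of the absolute values of its coefficients. Then $\|T\|\ge c|\delta|^\rho$.

The linear map $Q\mapsto(Q^{(i)}(1))_{j\le i<q}$ is injective on the span of $v^q,\dots,v^\rho$. Indeed, if $Q$ is in its kernel, then $Q^{(j)}$ has zeros of multiplicity at least $q-j$ at both $0$ and $1$. Its degree is at most $\rho-j=2(q-j)-1$, so $Q^{(j)}=0$ and hence $Q=0$.

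Equivalence of norms and Taylor's theorem now give

$$\|T\|\le C\max_{j\le i<q}|T^{(i)}(1)|\le C\max_{j\le i<q}|\delta|^i|m_0^{(i)}(b,x)|+C|\delta|^{\rho+1}.$$

For small $\delta_0$, the last term is at most $\|T\|/2$. Writing $\eta\equiv\max_{j\le i<q}|m_0^{(i)}(b,x)|^{1/(\rho-i)}$, we obtain

$$c|\delta|^\rho\le\|T\|\le C\max_{j\le i<q}|\delta|^i\eta^{\rho-i}.$$

Every $i$ here is less than $\rho$. Thus $|\delta|\le C\eta$, and then $\|T\|\le C\eta^\rho$. Finally, $G(\delta)\le\|T\|+L|\delta|^{\rho+1}\le C\eta^\rho$. $\square$

The remaining theorems follow from three lemmas. In the first two, we fix $x\in\mathcal X_0$, omit it from the notation, and write $f=f_{\rm opt}(x)$.

**Lemma 1.** *Assume (S), (D), and the lower bound in (P). Let $h=h_\lambda$ with $\lambda\in\{1,\log n\}$. There are an event $\Omega$ with $\Pr(\Omega^c)\le\exp(-n^c)$ and a random variable $Z\ge1$ such that*

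$$\Pr(\Omega,\ Z>C+z)\le Ce^{-c\lambda z^2}\qquad(z>0), \tag{2}$$

*and, on $\Omega$,*

$$|D_i(a)-m_0^{(i)}(a)|\le Zh^{s-i}\qquad(|a-f|\le2h,\ 1\le i<s), \tag{3}$$

$$|\check f-f|<h,\qquad \tau|\check f-f|^p\le\ell(\check f)\le Zh^{s-1}|\check f-f|. \tag{4}$$

*All constants are uniform in $x$ and $P_0$. Those in (2) depend only on $s,d,L,c_0$.*

**Proof.** Fix an interval $I$ with left endpoint $a_I$. Let $U_k$ be the vector of monomials of degree less than $s$ in $((A_k-a_I)/h,(X_k-x)/h)$, set to zero if observation $k$ is outside the fitting window. Put $\hat\Gamma\equiv(nh^{d+1})^{-1}\sum_kU_kU_k^\top$.

For a unit vector $v$, let $Q_v$ be the polynomial with coefficients $v$. By (D), $v^\top(\mathbb E\hat\Gamma)v\ge c_0\int_BQ_v^2$ for a set $B\subset[-1,1]^{d+1}$ of volume at least $c_0$. Nonzero polynomials have null zero sets, and the unit sphere is compact. The volume of $\{|Q_v|\le t\}\cap[-1,1]^{d+1}$ therefore tends to zero with $t$, uniformly in $v$. Together with the upper bound on the density, this places the eigenvalues of $\mathbb E\hat\Gamma$ in $[c,C]$.

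Apply Bernstein's inequality to the entries of $\hat\Gamma$. Outside an event of probability $Ch^{-1}\exp(-cnh^{d+1})$, the eigenvalues of $\hat\Gamma$ lie in $[c,C]$ for every $I$. Call this good event $\Omega_1$. It is determined by the doses and covariates, and on it each window contains at most $Cnh^{d+1}$ observations.

On $\Omega_1$, the fitted coefficients differ from those of the Taylor polynomial of $m_0$ at $(a_I,x)$ by

$$\hat\Gamma^{-1}(nh^{d+1})^{-1}\sum_kU_k\{R_k+Y_k-m_0(A_k,X_k)\},$$

where $|R_k|\le Ch^s$ within the window. By Hoeffding's inequality, this vector has norm greater than $(C+z)h^s$ with conditional probability at most $C\exp(-cnh^{2s+d+1}z^2)\le Ce^{-c\lambda z^2}$.

Taking $i$ dose derivatives multiplies the error by at most $Ch^{-i}$, and the $i$th derivative of the Taylor remainder is $O(h^{s-i})$. Hence

$$Z_I\equiv\max_{1\le i<s}\ \sup_{a\in I}\ h^{i-s}|D_i(a)-m_0^{(i)}(a)|$$

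satisfies (2) with $\Omega_1$ in place of $\Omega$.

Let $\Omega\equiv\Omega_1\cap\{\max_IZ_I<\tau h^{p-s}\}$. Since $s>p$, its complement has the stated probability. Let $Z$ be the maximum of $1$ and the at most six $Z_I$ whose intervals meet $[f-2h,f+2h]$. This gives (2) and (3).

Because $M(\check f)\ge M(f)$,

$$\tau|\check f-f|^p\le\ell(\check f)\le\Big|\int_f^{\check f}\{D_1(t)-m_0^{(1)}(t)\}\,dt\Big|.$$

Bounding the integrand by $h^{s-1}\max_IZ_I$ shows that $|\check f-f|<h$ on $\Omega$. We may then bound it by (3), which gives (4). $\square$

**Lemma 2.** *Assume also the upper bound in (P), and let $\Delta\equiv h^{(s-j)/(\rho-j)}$. On $\Omega$, we have $S_q(\hat f_q)\le Z+1$. Moreover, if $W\ge Z$ and $b\in J$ satisfies $S_q(b)\le W$, then*

$$|b-f|^\rho+\ell(b)\le CW^\rho\Delta^\rho .$$

**Proof.** By (4), $f\in J$. By (3), $|D_i(f)|\le Zh^{s-i}$ for $1\le i<q$, and

$$M(\check f)-M(f)\le m_0(\check f)-m_0(f)+Zh^{s-1}|\check f-f|\le Zh^{s-1}|\check f-f|.$$

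Thus $S_q(f)\le Z$, which proves the first claim. For the second, note that $|b-f|\le2h$.

If $p<2q$, then (3) gives $|m_0^{(i)}(b)|\le2Wh^{s-i}$ for $1\le i<q$. The claim follows from Theorem 1, because $(s-i)/(\rho-i)$ increases with $i$.

If $p\ge2q$, put $\varepsilon\equiv Wh^{s-1}$. By (4), $|\check f-f|\le(\varepsilon/\tau)^{1/(p-1)}$. Using (3), $M(f)\le M(\check f)$, and the first term of the score,

$$\tau|b-f|^p\le\ell(b)\le M(\check f)-M(b)+\varepsilon|b-f|\le\varepsilon\big(2|b-f|+|\check f-f|\big).$$

Either $|b-f|\le|\check f-f|$ or $\tau|b-f|^{p-1}\le3\varepsilon$. In both cases $|b-f|^p+\ell(b)\le C\varepsilon^{p/(p-1)}\le CW^p\Delta^p$. $\square$

For the lower bounds, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and has support in $(-1/2,1/2)$. Write $u\equiv a-1/2$. The constants in these constructions depend only on $s,d,p,q$.

**Lemma 3.** *Let $1/h$ be an integer, $nh^{2s+d+1}\le C$, and $0<\Delta\le h/8$. Let $G_\pm$ be polynomials whose derivatives of orders $0,\dots,s$ are bounded by $C$ on $[-1/2,1/2]$. Suppose that*

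$$G_\pm(\pm\Delta)=0,\qquad G_\pm(u)\ge c|u\mp\Delta|^\rho\qquad(|u|\le1/2), \tag{5}$$

$$|(G_--G_+)^{(i)}(u)|\le Ch^{s-i}\qquad(|u|\le h,\ 0\le i\le s). \tag{6}$$

*Then $\tilde G_-\equiv G_++\chi(\cdot/h)(G_--G_+)$ satisfies (5) in place of $G_-$, with a smaller $c$. For each sufficiently small constant $\gamma>0$, there is a finite family of distributions satisfying (S) and (D) such that:*

*(a) each curve $m_0(\cdot,x)$, $x\in\mathcal X_0$, is either $1/2-\gamma G_+(u)$ or $1/2-\gamma\tilde G_-(u)$;*

*(b) every estimated rule has maximal expected regret at least $c\gamma\Delta^\rho$ and maximal expected $L^1(P_0)$ error at least $c\Delta$.*

**Proof.** The function $\tilde G_-$ equals $G_-$ for $|u|\le h/4$. Elsewhere it is a convex combination of $G_+$ and $G_-$, and $|u|\ge2\Delta$ implies $|u-\Delta|\ge|u+\Delta|/3$. This proves the first claim.

Partition $[0,1]^d$ into cubes of side $h$ with centers $x_\nu$. Let $K_\nu$ be the concentric closed cubes of side $h/2$, and let $(A,X)$ be uniform on $[0,1]\times\bigcup_\nu K_\nu$. Its density is $2^d$. In each covariate coordinate, an interval of radius $t\le1$ centered in the support meets the support in length at least $t/6$. Hence (D) holds.

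Put $\psi_\nu(x)\equiv\prod_{l=1}^d\chi((x_l-x_{\nu,l})/h)$. For each binary vector $\omega$, let $Y$ be Bernoulli with mean

$$m_\omega(a,x)\equiv\frac12-\gamma\Big[G_+(u)+\chi(u/h)\{G_-(u)-G_+(u)\}\sum_\nu\omega_\nu\psi_\nu(x)\Big].$$

The $\psi_\nu$ have disjoint supports. By (6) and Leibniz's rule, the bracket has bounded partial derivatives up to order $s$. For small $\gamma$, condition (S) holds and $m_\omega\in[1/4,3/4]$. Property (a) holds because $\psi_\nu=1$ on $K_\nu$.

For (b) we use Assouad's argument. Changing one $\omega_\nu$ changes $m_\omega$ by at most $Ch^s$, on a set of probability at most $h^{d+1}$. The two laws $P,P'$ of the sample thus have Kullback–Leibler divergence $\mathrm{KL}\le Cnh^{2s+d+1}\le C$. By Tsybakov (2009, Lemma 2.6), $\int\min(dP,dP')\ge e^{-\mathrm{KL}}/2\ge c$.

For $x\in K_\nu$ and any dose, the two losses sum to at least $c\gamma\Delta^\rho$, and the two dose errors sum to at least $2\Delta$. The corresponding sums of expectations are therefore at least $c\gamma\Delta^\rho$ and $c\Delta$. Averaging over $\omega$ and integrating over $x$ gives (b). $\square$

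The two regressions $1/2-\gamma G_+$ and $1/2-\gamma\tilde G_-$ alone, under a uniform design, have $\mathrm{KL}\le Cnh^{2s+1}$. This gives the bound with $d$ replaced by zero that is mentioned in Section 5.

**Proof of Theorem 2.** Let $h=h_1$ and $\Delta=h^{(s-j)/(\rho-j)}$. Then $\Delta^\rho\asymp n^{-\kappa(p,q)}$, and $\Delta/h\to0$ because $s>\rho$.

*Upper bounds.* Apply Lemma 2 with $b=\hat f_q$ and $W=Z+1$. By (2),

$$\mathbb E\big[|\hat f_q-f|^\rho+\ell(\hat f_q)\big]\le C\Delta^\rho\,\mathbb E[(Z+1)^\rho;\Omega]+2\Pr(\Omega^c)\le C\Delta^\rho .$$

Integrate over $x$, using Jensen's inequality for the dose error.

*Lower bounds.* Let $r\equiv q-j-1$, a nonnegative even integer, and define

$$B_\pm(u)\equiv\int_{\pm\Delta}^u(u-t)^j(t^2-\Delta^2)^r\,dt .$$

Since $j$ is odd, $B_-(u)=B_+(-u)$. Substituting $t=\Delta+v(u-\Delta)$ gives

$$B_+(u)=(u-\Delta)^q\int_0^1(1-v)^jv^r\{2\Delta+v(u-\Delta)\}^r\,dv .$$

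For $\Delta=1$, the last integral is a strictly positive polynomial in $u$ of degree $r$. By homogeneity, $B_\pm$ has a zero of order $q$ at $\pm\Delta$, and $B_\pm(u)\ge c|u\mp\Delta|^{q+r}$. Set

$$G_\pm(u)\equiv\begin{cases}B_\pm(u)&\text{if }p<2q,\\ \Delta^{p-q-r}B_\pm(u)+(u^2-\Delta^2)^q&\text{if }p\ge2q.\end{cases}$$

These polynomials have bounded degrees and coefficients, and they vanish to order $q$ at $\pm\Delta$.

If $p<2q$, then $q+r=\rho$, which gives (5). If $p\ge2q$, then $q+r=2q-2<p$. In that case the first summand gives (5) for $|u|\le2\Delta$. For $2\Delta\le|u|\le1/2$, the second summand is at least $3^{-q}|u\mp\Delta|^{2q}\ge3^{-q}|u\mp\Delta|^p$.

In both cases,

$$G_-(u)-G_+(u)=\Delta^{\rho-q-r}\int_{-\Delta}^{\Delta}(u-t)^j(t^2-\Delta^2)^r\,dt$$

is a polynomial of degree $j$. For $|u|\le h$, its $i$th derivative is bounded by $C\Delta^{\rho-j}h^{j-i}=Ch^{s-i}$, which is (6).

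Lemma 3 therefore applies. Its family satisfies the lower bound in (P) for $\tau\le c\gamma$, since $\rho\le p$. It satisfies the upper bound by (S) and Taylor's theorem. This proves both lower bounds.

*Concave curves.* Let $p<2q$. The polynomials $B_\pm$ are convex. Indeed, $B_\pm''=(u^2-\Delta^2)^r$ if $j=1$, and otherwise $B_\pm''$ is a positive multiple of the defining integral with $j-2$ in place of $j$. For $|u|\ge h/4$, homogeneity and $\Delta/h\to0$ give $B_+''\ge ch^{\rho-2}$, whereas $\tilde G_-''-B_+''=O(h^{s-2})$. For $|u|\le h/4$, we have $\tilde G_-=B_-$. Thus $\tilde G_-$ is also convex for large $n$.

*Uniform design.* Let $p<q+2$, so that $\rho=q$ and $\Delta=h^{s-q+1}$. Take $(A,X)$ uniform, and replace the regressions in Lemma 3 by

$$\frac12-\gamma\{u-\chi(u/h)\theta_\omega(x)\}^q,\qquad\theta_\omega\equiv\Delta\sum_\nu(2\omega_\nu-1)\psi_\nu .$$

By the binomial theorem, their differences from $1/2-\gamma u^q$ have partial derivatives of order $i$ bounded by $Ch^{s-i}$. The expression in braces equals $u-\theta_\omega(x)$ for $|u|\le h/4$, and elsewhere has absolute value at least $|u-\theta_\omega(x)|/3$. Hence (S) holds, and (P) holds at every $x$. The proof of Lemma 3(b) applies on the cubes $K_\nu$, which have total probability $2^{-d}$. $\square$

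**Proof of Theorem 3.** By (2) with $\lambda=\log n$, we can choose $W$, depending only on $s,d,L,c_0$, so that $\Pr(\Omega,Z>W-1)\le Cn^{-s}$.

On $\Omega\cap\{Z\le W-1\}$, Lemma 2 shows that the true $q$ passes the threshold. Hence $\hat q\ge q$, and $S_q(\tilde f)\le S_{\hat q}(\tilde f)\le W$. A second application of Lemma 2 gives $\ell(\tilde f)\le C(\log n/n)^{\kappa(p,q)}$. The complementary event contributes $O(n^{-s})$, which is negligible because $\kappa(p,q)\le\rho/2<s$. Integrate over $x$. $\square$

**Proof of Theorem 4.** *Upper bound.* Take $h=h_1$ and apply Lemma 1 with $p=q$. By (2) and (4), $\mathbb E\mathcal R(\check f)\le Cn^{-\kappa(q,2)}$. We may therefore assume that $\zeta\le n^{-\kappa(q,2)}$. Put $\xi\equiv\zeta^{1/q}$ and fix $x$.

The Taylor polynomial of degree $q-1$ of $t\mapsto\ell(f+t)$ is bounded by $C\xi^q$ on $[-\xi,\xi]$. Thus $|m_0^{(i)}(f)|\le C\xi^{q-i}$ for $1\le i<q$, and this also holds when $\zeta=0$. At $t_0\equiv\min\{1/4,\tau/(4L)\}$, the lower growth bound gives

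$$\tau t_0^q\le C\xi+|m_0^{(q)}(f)|t_0^q+Lt_0^{q+1}.$$

For large $n$, it follows that $|m_0^{(q)}(f)|\ge\tau/2$, and then that $|m_0^{(q)}|\ge\tau/4$ within $2h$ of $f$.

Choose the dose $b\in J$ so that $|D_{q-1}(b)|$ is within $h^{s-q+1}$ of its infimum over $J$. On $\Omega$, the mean value theorem and (3) give

$$\frac\tau4|b-f|\le|m_0^{(q-1)}(b)|+|m_0^{(q-1)}(f)|\le C\xi+(2Z+1)h^{s-q+1}.$$

Hence $\ell(b)\le L|b-f|^q+\zeta\le C\zeta+CZ^qh^{q(s-q+1)}$. Taking expectations and integrating over $x$ bounds the expected regret by $C\zeta+Cn^{-\kappa(q,q)}$.

*Lower bound.* Since $\mathcal P(q,q)\subset\mathcal P_\zeta(q)$, Theorem 2 supplies the first term. For the second, suppose that $\zeta>0$. Let $1/h$ be the smallest integer such that $nh^{2s+d+1}\le1$ and $\Delta\equiv h^{(s-1)/(q-1)}$ satisfies $\Delta^q\le\zeta$. Then $\Delta^q\asymp\min\{\zeta,n^{-\kappa(q,2)}\}$ and $\Delta\le h/8$. Take

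$$G_\pm(u)\equiv u^q\mp q\Delta^{q-1}u+(q-1)\Delta^q .$$

Each is strictly convex with a double zero at $\pm\Delta$. The ratio $G_\pm(u)/|u\mp\Delta|^q$ depends only on $u/\Delta$, is positive, diverges at $\pm\Delta$, and tends to one at infinity. This gives (5) with $\rho=q$. The difference $G_--G_+=2qh^{s-1}u$ satisfies (6).

Both $G_+$ and $\tilde G_-$ are at most $C(|u|+\Delta)^q$, and hence at most $C(|u\mp\Delta|^q+\zeta)$ for either sign. For small $\gamma$ and $\tau$, the family in Lemma 3 therefore lies in $\mathcal P_\zeta(q)$. Part (b) of that lemma completes the proof. $\square$

## References

- Arias-Castro E, Qiao W, and Zheng L (2022), "Estimation of the Global Mode of a Density: Minimaxity, Adaptation, and Computational Complexity," *Electronic Journal of Statistics*, 16, 2774–2795.
- Audibert JY, and Tsybakov AB (2007), "Fast Learning Rates for Plug-in Classifiers," *Annals of Statistics*, 35, 608–633.
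- Chen G, Zeng D, and Kosorok MR (2016), "Personalized Dose Finding Using Outcome Weighted Learning," *Journal of the American Statistical Association*, 111, 1509–1521.
- Heinrich P, and Kahn J (2018), "Strong Identifiability and Optimal Minimax Rates for Finite Mixture Estimation," *Annals of Statistics*, 46, 2844–2870.
- Kahan W (1972), "Conserving Confluence Curbs Ill-Condition," Technical Report 6, Computer Science Department, University of California, Berkeley.
- Luedtke AR, and van der Laan MJ (2016), "Comment," *Journal of the American Statistical Association*, 111, 1526–1530.
- Mokkadem A, and Pelletier M (2003), "The Law of the Iterated Logarithm for the Multivariate Kernel Mode Estimator," *ESAIM: Probability and Statistics*, 7, 1–21.
- Müller HG (1985), "Kernel Estimators of Zeros and of Location and Size of Extrema of Regression Functions," *Scandinavian Journal of Statistics*, 12, 221–232.
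- Tsybakov AB (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
- Vieu P (1996), "A Note on Density Mode Estimation," *Statistics & Probability Letters*, 26, 297–307.
- Wang S, Blanchet J, and Glynn P (2026), "Fast Convergence of Policy Regret in Learning Stochastic Optimal Control," arXiv:2605.26361.
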